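# Constant Stepsizes Rule Out Parallel Speedup for Multi-splitting on Star Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study deterministic methods that minimize a sum of $n$ Lipschitz convex functions on $\mathbb R^m$ over a star network whose workers take proximal steps. For *any constant stepsize* and $2\le n\le \sqrt m/(60\ln m)$, reaching a small accuracy $\varepsilon$ takes $\Omega(nm\log(1/\varepsilon)/\log m)$ parallel rounds, whatever the aggregator computes. We also give a method that calls one worker at a time and needs $O(nm\log(1/\varepsilon))$ calls in total. Running $n$ workers in parallel therefore gains at most a factor $O(\log m)$. With a stepsize of order $\varepsilon/n$, in contrast, $O(m\log(n/\varepsilon))$ rounds suffice.

## I. Introduction

We consider the problem $\min_{x\in\mathbb R^m}\sum_{i=1}^n f_i(x)$, where each convex function $f_i$ is held by one worker and the workers communicate with an aggregator. Spingarn's method [18], progressive hedging [17] and consensus ADMM [3] solve it by having all workers take proximal steps at the same time. Wei [19] identifies two attractions of this architecture for nonsmooth problems: the work is done in parallel, and every constant stepsize $c>0$ gives convergence to an exact solution. Convergence alone does not tell us how much the parallelism gains once the stepsize is fixed.

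In this paper, we show that at high accuracy it gains almost nothing in the worst case. Let $R(\varepsilon)$ be the number of parallel rounds that the best deterministic method with stepsize $c$ needs to reach accuracy $\varepsilon$. Let $Q(\varepsilon)$ be the corresponding total number of proximal steps. For every $c>0$, every $2\le n\le\sqrt m/(60\ln m)$ and all small $\varepsilon$, we prove

$$\Omega\!\left(\frac{nm\log(1/\varepsilon)}{\log m}\right)\le R(\varepsilon)\le Q(\varepsilon)\le O\big(nm\log(1/\varepsilon)\big).$$

The lower bound allows unlimited communication and unlimited computation at the aggregator. It covers acceleration, preconditioning and adaptive stepsizes, provided the stepsizes stay bounded away from zero. That proviso is necessary, since a stepsize of order $\varepsilon/n$ removes the factor $n$. For larger $n$, we show that $R(\varepsilon)$ lies between $m^{3/2}$ and $m^2$, up to logarithmic factors.

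Our paper belongs to the literature on oracle complexity that began with [14]. The lower bounds for distributed and proximal methods in [1], [20], and for linear minimization oracles in [8], let the dimension grow with the number of rounds. They give no information beyond $m$ rounds. The lower bounds for highly parallel methods in [12] and [4] reach about $m^{1/3}$ and $m^{1/2}$ rounds. With subgradient oracles, no lower bound can exceed the $O(m\log(n/\varepsilon))$ rounds of the center of gravity method [11], [15]. Our bound is superlinear in $m$ already at inverse polynomial accuracy.

The closest earlier results are upper bounds. Lee, Sidford and Wong [10] optimize over the intersection of two convex sets with a nearly linear number of linear optimization calls. Dong et al. [5] minimize a decomposable function with a number of subgradient calls nearly linear in the sum of the dimensions of its terms. Our serial method is a proximal counterpart of [5]. It combines the separating hyperplanes of [6], the Fitzpatrick function [7] and accuracy certificates in the style of [13]. Our lower bound borrows the resisting oracle of [14], the random directions and small offsets of [12], and the masking of unexplored directions in [4]. It also uses the weakness of deterministic oracle algorithms that underlies [2]. Its new element is that the workers stall one after another, each for $\Omega(m)$ rounds, and all reuse the same coordinates to do so.

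We first present the model and the serial method. We then prove the upper bounds, followed by the lower bound.

## II. Algorithm

We write $B$ for the closed Euclidean unit ball of $\mathbb R^m$, take $n\ge2$, and consider

$$F^*=\min_x F(x),\qquad F(x)=\sum_{i=1}^n f_i(x). \tag{1}$$

*Assumption 1:* Each $f_i:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz, and $F$ has a minimizer $x^*$ in $B$.

Other Lipschitz constants and radii reduce to this case by scaling.

A proximal step with stepsize $c$ sends a pair $(x,v)$ to worker $i$. The worker returns

$$y=\operatorname{prox}_{cf_i}(x+cv),\qquad w=\frac{x+cv-y}{c}\in\partial f_i(y), \tag{2}$$

together with $f_i(y)$. Our upper bounds use only these steps.

Our lower bound permits more general calls. In a *$c$-regular call*, the aggregator sends any strongly convex function $\psi$ whose gradient is $(1/c)$-Lipschitz. The worker returns the minimizer $y$ of $f_i+\psi$ and the value $f_i(y)$. This includes (2) with any stepsize $c'\ge c$, or with any matrix stepsize $C\succeq cI$.

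In one *round*, the aggregator makes at most one call to each worker and then receives the replies. A *method* is any deterministic rule that chooses the calls from earlier replies and outputs a point $\hat x^N$ after round $N$.

We associate with a reply $(y,w)$ the affine function

$$a(x',v')=\langle w,x'\rangle+\langle y,v'\rangle-\langle y,w\rangle .$$

Let $\varphi_i$ be the maximum of these functions over the replies received so far from worker $i$. Define

$$D=\Big\{(x,v_1,\dots,v_n):\ \|x\|\le1,\ \|v_i\|\le2,\ \sum_i v_i=0\Big\},\qquad \Phi(x,v)=\sum_i\varphi_i(x,v_i).$$

---

**Algorithm 1** Serial Multi-splitting Method

**Initialization:** Call every worker once with $(x,v)=(0,0)$.

**Iteration:** While $\min_D\Phi<-\varepsilon$:

- Compute the centroid $(x,v,\tau)$ of
$$S=\Big\{(x,v,\tau)\in D\times\mathbb R^n:\ \tau_i\ge\varphi_i(x,v_i)\text{ for all }i,\ \sum_i\tau_i\le0\Big\}.$$
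- Choose one worker $i$ with $\tau_i\le\langle x,v_i\rangle$. Call it with $(x,v_i)$ and update $\varphi_i$.

**Output:** For each $i$, find a convex combination $\bar a_i$ of its affine functions such that $\sum_i\bar a_i(x,v_i)\ge-\varepsilon$ on $D$. Let $\bar y_i$ be the same combination of its points $y$. Return $\bar x=\frac1n\sum_i\bar y_i$.

---

A suitable worker always exists, because $\sum_i\tau_i\le0=\sum_i\langle x,v_i\rangle$. The combinations in the last step exist by the minimax theorem. We count calls and rounds only, and do not count the work of computing centroids.

## III. Convergence analysis

We write $\sigma_Y(z)=\max_{u\in Y}\langle z,u\rangle$ for the support function of a compact set $Y$, and $B(V)$ for the unit ball of a subspace $V$. We use standard convex calculus [16] and Grünbaum's theorem [9]: a half-space that does not contain the centroid of a convex body in its interior contains at most a fraction $1-1/e$ of its volume.

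### A. Serial method

*Theorem 3.1:* Let $c>0$ and $0<\varepsilon\le1$. Under Assumption 1, Algorithm 1 returns $\bar x$ with $F(\bar x)-F^*\le\varepsilon$ after at most

$$3n(m+1)\ln\frac{4n(4+9c)}{\varepsilon}$$

calls.

*Proof:* Every reply has $\|w\|\le1$ and $\|y\|\le1+3c$. Hence $|\varphi_i|\le\Gamma:=4+9c$ on $D$. The set $D$ has dimension $nm$, and

$$\operatorname{vol}S=\frac1{n!}\int_D\max\{-\Phi,0\}^n\le V_0:=\frac{(n\Gamma)^n}{n!}\operatorname{vol}D .$$

Put $\delta=\varepsilon/(4n\Gamma)$. If $\Phi(p)<-\varepsilon$ for some $p\in D$, convexity gives $\Phi\le-\varepsilon/2$ on $(1-\delta)p+\delta D$. Thus $\operatorname{vol}S\ge\delta^{n(m+1)}V_0$ until the algorithm stops.

By (2), the affine function obtained in an iteration satisfies

$$a(x,v_i)=\langle x,v_i\rangle+c\|w-v_i\|^2\ge\tau_i .$$

Grünbaum's theorem shows that each iteration multiplies $\operatorname{vol}S$ by at most $1-1/e$. There are therefore at most $1+2.2\,n(m+1)\ln(1/\delta)$ iterations. Adding the $n$ initial calls gives the stated count.

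Every reply of worker $i$ satisfies $a(x^*,v_i)\le f_i(x^*)-f_i(y)+\langle y,v_i\rangle$. By Jensen's inequality,

$$\sum_i\big(f_i(\bar y_i)-\langle\bar y_i,v_i\rangle\big)\le F^*+\varepsilon\qquad\text{whenever }(x^*,v)\in D .$$

Take $g_i\in\partial f_i(\bar x)$ and $v_i=g_i-\frac1n\sum_jg_j$. Then $\sum_i\langle\bar y_i,v_i\rangle=\sum_i\langle g_i,\bar y_i-\bar x\rangle$, so the left side is at least $F(\bar x)$. ■

### B. Parallel method

The next bounds follow from the classical center of gravity method. We include them for comparison.

*Theorem 3.2:* Let $0<\varepsilon\le1$ and let Assumption 1 hold. If $c\le\varepsilon/(4n)$, accuracy $\varepsilon$ can be reached in $O(m\log(n/\varepsilon))$ rounds. For any $c>0$, it can be reached in $O(m^2\log^2(n(1+c)/\varepsilon))$ rounds.

*Proof:* Put $\delta=\varepsilon/(4n)$. Suppose that, for a given $x$, we have replies with $\|y_i-x\|\le\delta$ for all $i$. Then $a(u)=\sum_i(f_i(y_i)+\langle w_i,u-y_i\rangle)$ satisfies $a\le F$ and $a(x)\ge F(x)-\varepsilon/2$.

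Starting from $B$, repeatedly take the centroid $x$ and discard the points with $a(u)\ge a(x)$. Within $O(m\log(1/\delta))$ steps, some point of $(1-\delta)x^*+\delta B$ is discarded. At that step $a(x)\le F^*+\varepsilon/2$. Hence the centroid with the smallest value of $a(x)$ has error at most $\varepsilon$.

If $c\le\delta$, one round with $v=0$ provides the required replies. For general $c$, consider the concave function

$$\chi_i(v)=\min_y\Big\{f_i(y)-\langle v,y-x\rangle+\frac1{2c}\|y-x\|^2\Big\}.$$

One call gives its value and its gradient $x-y$. This gradient is $c$-Lipschitz and has norm at most $2c$ on $B$. The global maximum of $\chi_i$ is attained on $\partial f_i(x)\subset B$, and $\|x-y\|^2\le2c(\max\chi_i-\chi_i(v))$. Running the center of gravity method on all $\chi_i$ in parallel therefore gives the required replies in $O(m\log(2+c/\delta))$ rounds. ■

### C. A game with linear functions

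For the lower bound, set

$$K=\min\Big\{n,\Big\lfloor\frac{\sqrt m}{60\ln m}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac m{10}\Big\rfloor,\qquad M=(K-1)T .$$

We assume $K\ge2$, which forces $m>10^6$. We have not optimized the constants. Fix orthogonal subspaces $X$ and $U$ of dimension $\lfloor m/2\rfloor$, and a unit vector $p_1\in X$.

We first study a game between an adversary and an opponent. Round $t=1,\dots,M$ has the following steps, each carried out for all $i\le K$.

1. The adversary displays a compact convex set $\hat Y_i^t$.
2. The opponent names a vector $z_i^t$.
3. The adversary names $\xi_i^t\perp z_i^t$ with $\|\xi_i^t\|\le1$. We put $Y_i^t=\hat Y_i^t+\xi_i^t$.
4. The opponent picks $u_i^t\in Y_i^t$.

The opponent ends the round with a guess $g^t\in\mathbb R^m$. After the last round, the adversary names vectors $x^\circ,v_1^\circ,\dots,v_K^\circ$.

*Lemma 3.3:* Against any deterministic opponent, there is a play with the following properties for all $i$ and $t$.

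(i) The sets $\hat Y_i^t$, $Y_i^t$ and the point $x^\circ$ lie in $mB$. Moreover, $\|v_i^\circ\|\le m-1$ and $\sum_iv_i^\circ=p_1$.

(ii) For all $t'>t$,
$$\langle z_i^t,u_i^{t'}\rangle\le\sigma_{Y_i^t}(z_i^t).$$
In addition,
$$\langle z_i^t,x^\circ\rangle+m^{-2}\|z_i^t\|\le\sigma_{Y_i^t}(z_i^t).$$

(iii) $\langle v_i^\circ,x^\circ-u_i^t\rangle\ge6/m$.

(iv) $\|g^t-x^\circ\|\ge1/2$.

The idea is that worker $s$ links a direction $p_s$ to a new direction $p_{s+1}$. Before $p_s$ is known, the link is hidden behind small balls. Once $p_s$ is known, the worker stalls for $T$ rounds by displacing its answers along fresh directions of $U$. Each worker has its own multiplier $v_i^\circ$, so each can reuse the space $U$.

*Proof:* **The strategy.** To *draw* a vector from a subspace of dimension $d$, fix an orthonormal basis of it and take independent coordinates $\pm d^{-1/2}$ with equal probabilities. Put $\eta=\sqrt{30\ln m/m}$.

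Divide the game into stages $s=1,\dots,K-1$ of $T$ rounds each. At the start of stage $s$, orthonormal vectors $p_1,\dots,p_s\in X$ have been chosen. Let $X_s$ be their orthogonal complement in $X$, let $P_s$ be the projection onto $X_s$, and put

$$q_s=p_1+\dots+p_s,\qquad r_s=(K-s)\eta .$$

During stage $s$, the adversary displays

$$\hat Y_i^t=q_s+r_sB(X_s)+Z_i^s+m^{-2}B,\qquad Z_i^s=\begin{cases}\eta B(U),&s<i<K,\\ \{0\},&\text{otherwise.}\end{cases}$$

For $i\ne s$, it takes $\xi_i^t=0$. It draws $\xi_s^t$ from the subspace of $U$ orthogonal to the earlier vectors $\xi_s^{t'}$ of this stage and to the vectors $z_s^{t'}$, $t'\le t$, of this stage. At the end of the stage, it draws $p_{s+1}$ from $X_s$. All these subspaces have dimension at least $m/5$.

Let $\theta_s=-\sum_t\xi_s^t$, where the sum is over stage $s$. The final vectors are $x^\circ=q_K=p_1+\dots+p_K$ and

$$v_i^\circ=p_i-p_{i+1}+\theta_i+\frac{p_K}K\quad(i<K),\qquad v_K^\circ=\frac{p_K}K-\sum_{i<K}\theta_i .$$

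Since $\|\theta_i\|=\sqrt T$, property (i) holds for every outcome of the draws.

**A good outcome.** For a round $t$ of stage $s$, fix a decomposition

$$u_i^t=q_s+a+b+o,\qquad a\in r_sB(X_s),\quad b\in Z_i^s+\xi_i^t,\quad\|o\|\le m^{-2},$$

at the time $u_i^t$ is picked, and abbreviate $z=z_i^t$. Let $P_U$ be the projection onto $U$. We require, for all $i$ and $t$,

$$|\langle p_j,z\rangle|\le\eta\|P_sz\|,\qquad|\langle p_j,a\rangle|\le\eta\|a\|\qquad(s<j\le K), \tag{3}$$

$$\langle\xi_i^{t'},z\rangle\le\eta\|P_Uz\|,\qquad\langle\theta_i,b\rangle\le\eta\sqrt T\,\|b\|\qquad(s<i<K,\ t'\text{ in stage }i), \tag{4}$$

$$\langle p_K,g^t-q_{K-1}\rangle\le\eta\|g^t-q_{K-1}\|. \tag{5}$$

Each inequality tests one draw, or a sum of $T$ draws, against a vector $\zeta$ determined before those draws. Conditionally on the past, a drawn vector $\xi$ satisfies

$$\mathbb E\exp(\lambda\langle\xi,\zeta\rangle)\le\exp\big(5\lambda^2\|\zeta\|^2/(2m)\big)\qquad(\lambda\in\mathbb R).$$

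For $\theta_i$, we apply this bound $T$ times in succession. Chernoff's inequality shows that each one-sided requirement fails with probability at most $\exp(-m\eta^2/10)=m^{-3}$. There are at most $KM(4K+T+2)<m^3$ requirements. Hence some outcome satisfies all of them, and we fix it.

**Property (ii).** Let $t$ belong to stage $s$. Since $\xi_i^t\perp z$,

$$\sigma_{Y_i^t}(z)=\langle z,q_s\rangle+r_s\|P_sz\|+\sigma_{Z_i^s}(z)+m^{-2}\|z\|. \tag{6}$$

For $s\le s'\le K$, Eq. (3) gives

$$\langle z,q_{s'}\rangle+r_{s'}\|P_{s'}z\|\le\langle z,q_s\rangle+\big((s'-s)\eta+r_{s'}\big)\|P_sz\|=\langle z,q_s\rangle+r_s\|P_sz\|. \tag{7}$$

Let $b'$ be the component $b$ of a later point $u_i^{t'}$. We claim that $\langle z,b'\rangle\le\sigma_{Z_i^s}(z)$.

- If $s<i<K$, then $b'$ lies in $\eta B(U)$ or is a vector $\xi_i^{t'}$ covered by (4).
- If $i=s$, then $b'\perp z$ by construction.
- In the remaining cases, $b'=0$.

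Combining this claim with (6) and (7) proves the first inequality of (ii). Taking $s'=K$ in (7) and using $\sigma_{Z_i^s}\ge0$ proves the second.

**Property (iii).** We have $\langle v_i^\circ,x^\circ\rangle=1/K$ for all $i$. We next bound $\langle v_i^\circ,q_s+b\rangle$.

- If $i=s$, it equals $1+\langle\theta_s,\xi_s^t\rangle=0$.
- If $s<i<K$, it equals $\langle\theta_i,b\rangle\le\eta^2\sqrt T$.
- In the remaining cases, it is zero.

The vector $a$ is orthogonal to $U$ and to $p_1,\dots,p_s$, so (3) gives $\langle v_i^\circ,a\rangle\le3K\eta^2$. Also $\langle v_i^\circ,o\rangle\le1/m$. Therefore

$$\langle v_i^\circ,u_i^t\rangle\le\eta^2(\sqrt T+3K)+\frac1m\le\frac{30\ln m}{\sqrt m}+\frac1m\le\frac1{2K}+\frac1m .$$

Since $K\le m/14$, property (iii) follows.

**Property (iv).** With $\rho=\|g^t-q_{K-1}\|$, Eq. (5) gives $\|g^t-x^\circ\|^2\ge\rho^2-2\eta\rho+1\ge1-\eta^2\ge1/4$. ■

The lemma already gives a lower bound for optimizing over an intersection of convex bodies.

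*Corollary 3.4:* Consider a deterministic method that, in each round, obtains from each of $K$ convex bodies a maximizer of one linear function of its choice. There are bodies $C_i\subset2mB$, whose intersection contains a ball of radius $m^{-4}$, and valid replies with the following property. After $M$ rounds, the output $g$ either lies outside $\bigcap_iC_i$ or misses the maximum of $\langle p_1,\cdot\rangle$ over $\bigcap_iC_i$ by at least $m^{-2}$.

*Proof:* The opponent names the method's linear functions and picks a maximizer $u_i^t$ over $Y_i^t$. It replies with the best of $u_i^1,\dots,u_i^t$ and guesses the method's output. Let $C_i$ be the convex hull of $x^\circ+m^{-4}B$ and all the points $u_i^t$. The replies are valid by (ii).

Suppose $g\in\bigcap_iC_i$. By (i) and (iv), any representation of $g$ in $C_i$ puts total weight at least $1/(5m)$ on the points $u_i^t$. Property (iii) then gives $\langle v_i^\circ,x^\circ-g\rangle\ge6/(5m^2)-m^{-3}\ge m^{-2}$. Summing over $i$ proves the claim. ■

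### D. Rate of convergence

We now fix $c>0$ and a method that makes $c$-regular calls. We may assume that it calls every worker in every round. We build one instance of (1) by playing the game repeatedly at shrinking scales.

Workers $i>K$ receive $f_i=0$. For each $i\le K$, we record one affine function per round and finally set

$$h_i=\sup\{\text{functions recorded for worker }i\},\qquad f_i(x)=\max_{w\in B}\{\langle w,x\rangle-h_i(w)\}. \tag{8}$$

For any finite convex $h_i$, Fenchel duality describes the reply of this $f_i$ to a call $\psi$:

$$w=\operatorname*{argmin}_{w'\in B}\{h_i(w')+\psi^*(-w')\},\qquad y=\nabla\psi^*(-w),\qquad f_i(y)=\langle w,y\rangle-h_i(w). \tag{9}$$

Here the conjugate $\psi^*$ is finite, differentiable and $c$-strongly convex.

We divide time into phases $\ell=0,1,\dots$ of $M$ rounds each, with scales

$$\alpha_\ell=\min\{1,c\}\,m^{-7-6\ell},\qquad\beta_\ell=m^{-2-6\ell}.$$

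Phase $\ell$ starts with a common point $x_\ell$. Each worker also has a vector $v_{\ell,i}$ and an affine function $\Lambda_{\ell,i}$ with gradient $x_\ell$. All of these are zero for $\ell=0$. We omit the worker index when one worker is under discussion. For a compact convex set $Y$, define

$$\omega_\ell(w)=\frac{w-v_\ell}{\beta_\ell}+\frac{p_1}K,\qquad G_{Y,t}(w)=\Lambda_\ell(w)+\alpha_\ell\beta_\ell\big(\sigma_Y(\omega_\ell(w))-tm^{-3}\big).$$

For a single point $u$, the function $G_{u,t}:=G_{\{u\},t}$ is affine with gradient $x_\ell+\alpha_\ell u$.

Consider round $t$ of the phase. Let $\psi$ be the call, and let $H$ be the maximum of all functions recorded so far for this worker, with $H=-\infty$ initially. Put

$$J_Y(w)=\max\{H(w),G_{Y,t}(w)\}+\psi^*(-w).$$

We act as the opponent in the game, as follows.

1. Given $\hat Y^t$, let $\hat w$ minimize $J_{\hat Y^t}$ over $B$, and name $z^t=\omega_\ell(\hat w)$.
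2. Given $Y^t$, let $w$ minimize $J_{Y^t}$ over $B$. Reply to the method by (9), with $\max\{H,G_{Y^t,t}\}$ in place of $h_i$.
3. Pick $u^t\in Y^t$ such that $G_{u^t,t}(w)=G_{Y^t,t}(w)$ and $w$ also minimizes $J_{\{u^t\}}$ over $B$. Record $G_{u^t,t}$.

To see that step 3 is possible, consider the optimality condition at $w$. It involves a convex combination of subgradients of whichever of $H$ and $G_{Y^t,t}$ are active. Every subgradient of $G_{Y^t,t}$ at $w$ has the form $x_\ell+\alpha_\ell u$, where $u$ maximizes $\langle\omega_\ell(w),\cdot\rangle$ over $Y^t$. We pick this $u$, or any maximizer if $G_{Y^t,t}$ has zero weight.

When the method outputs $\hat x$, we guess $g^t=(\hat x-x_\ell)/\alpha_\ell$. We break ties by a fixed rule and extend the method arbitrarily to inconsistent transcripts. This defines a deterministic opponent, and we select the play given by Lemma 3.3. The phase ends with the updates

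$$x_{\ell+1}=x_\ell+\alpha_\ell x^\circ,\qquad v_{\ell+1}=v_\ell+\beta_\ell\Big(v^\circ-\frac{p_1}K\Big),\qquad\Lambda_{\ell+1}=G_{x^\circ,M+2}.$$

These updates and property (i) give

$$\sum_{i\le K}v_{\ell,i}=0,\qquad\omega_\ell(v_{\ell+1})=v^\circ,\qquad\|v_j-v_\ell\|\le2m\beta_\ell,\qquad\|x_j-x_\ell\|\le2m\alpha_\ell\quad(j>\ell). \tag{10}$$

We also note that $(M+2)m^{-3}\le1/m$. The next lemma bounds the combined effect of all later phases.

*Lemma 3.5:* The functions $\Lambda_\ell$ converge pointwise to an affine function $\Lambda_\infty$ with gradient $x_\infty=\lim x_\ell$. If $A$ is $\Lambda_\infty$ or a function recorded after phase $\ell$, then for all $w$,

$$|A(w)-\Lambda_{\ell+1}(w)|\le2m^{-5}\alpha_\ell\beta_\ell\big(\|\omega_\ell(w)\|+3m\big). \tag{11}$$

The supremum $h$ in (8) is finite, and $h\ge\Lambda_\infty$.

*Proof:* For $j>\ell$, Eq. (10) gives $\beta_j\|\omega_j(w)\|\le\beta_\ell(\|\omega_\ell(w)\|+2m+2)$. If $A$ is $\Lambda_{j+1}$ or a function recorded in phase $j$, it follows that

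$$|A(w)-\Lambda_j(w)|\le\alpha_j\beta_j\big(m\|\omega_j(w)\|+1\big)\le m\alpha_j\beta_\ell\big(\|\omega_\ell(w)\|+3m\big).$$

Since $\sum_{j>\ell}\alpha_j\le2m^{-6}\alpha_\ell$, summation proves the convergence and (11). The same estimate shows that the sequence of recorded functions converges pointwise to $\Lambda_\infty$, which gives the last claim. ■

We next show that the replies come from a single admissible problem.

*Lemma 3.6:* The functions (8) satisfy Assumption 1, and every reply given above is the true reply for these functions.

*Proof:* By (8), each $f_i$ is finite, convex and 1-Lipschitz. All recorded functions have gradients in $B$, so $h_i^*$ has its domain in $B$, and

$$f_i(x)=\min_{y\in B}\{h_i^*(y)+\|x-y\|\}.$$

Projecting $x$ onto $B$ therefore increases no $f_i$. Hence $F$ has a minimizer in $B$.

Fix a worker and round $t$ of phase $\ell$, with $\hat w$ and $w$ as above. Since $\xi^t\perp\omega_\ell(\hat w)$,

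$$G_{Y^t,t}(w')-G_{\hat Y^t,t}(w')=\alpha_\ell\langle\xi^t,w'-\hat w\rangle\qquad\text{for all }w'.$$

Thus $J_{Y^t}$ and $J_{\hat Y^t}$ agree at $\hat w$. Both are $c$-strongly convex. Adding their two optimality inequalities gives

$$c\|w-\hat w\|^2\le J_{\hat Y^t}(w)-J_{Y^t}(w)\le\alpha_\ell\|w-\hat w\| .$$

Consequently $\omega:=\omega_\ell(w)$ satisfies $\|\omega-z^t\|\le\alpha_\ell/(c\beta_\ell)\le m^{-5}$. This is the only use of the lower bound on the stepsize.

By properties (i) and (ii), for $t'>t$,

$$\langle\omega,u^{t'}\rangle\le\sigma_{Y^t}(\omega)+m^{-3},\qquad\langle\omega,x^\circ\rangle+m^{-2}\|\omega\|\le\sigma_{Y^t}(\omega)+m^{-3}.$$

The first inequality gives $G_{u^{t'},t'}(w)\le G_{Y^t,t}(w)$. The second gives

$$\Lambda_{\ell+1}(w)\le G_{Y^t,t}(w)-\alpha_\ell\beta_\ell\big(m^{-2}\|\omega\|+m^{-3}\big).$$

This margin exceeds the right side of (11). Hence every function recorded later, in this phase or another, is at most $G_{Y^t,t}(w)$ at $w$.

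We conclude that $h\ge\max\{H,G_{u^t,t}\}$ everywhere, with equality at $w$. By step 3, $w$ is the minimizer in (9) for the final function $h$, and $h(w)$ is the value used in the reply. ■

We can now bound the rate of every method.

*Theorem 3.7:* Let $c>0$ and $K\ge2$. For every deterministic method that makes $c$-regular calls, there is an instance satisfying Assumption 1 on which

$$F(\hat x^N)-F^*\ge\min\{1,c\}\;m^{-12\lceil N/M\rceil}\qquad\text{for all }N\ge1,$$

where $M=(K-1)\lfloor m/10\rfloor$.

*Proof:* We use the instance (8). By Lemma 3.6, the method produces on it exactly the outputs seen during the construction. Round $N$ belongs to phase $\ell=\lceil N/M\rceil-1$. Property (iv) gives $\|\hat x^N-x_{\ell+1}\|\ge\alpha_\ell/2$, so (10) gives $\|\hat x^N-x_\infty\|\ge\alpha_\ell/4$. For $i\le K$, put

$$w_i=v_{\ell+1,i}+m^{-2}\beta_\ell\,\frac{\hat x^N-x_\infty}{\|\hat x^N-x_\infty\|}.$$

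By (10), $w_i\in B$. We claim that

$$h_i(w_i)\le\Lambda_{\infty,i}(w_i)+16m^{-4}\alpha_\ell\beta_\ell . \tag{12}$$

First let $A=G_{u^t,t}$ be recorded in a phase $j\le\ell$, and let $x^\circ,v^\circ$ be the final vectors of that phase. By (10),

$$\|\omega_j(w_i)-v^\circ\|=\|w_i-v_{j+1}\|/\beta_j\le2m^{-2}.$$

In particular, $\|\omega_j(w_i)\|\le m$. Properties (i) and (iii) yield

$$A(w_i)-\Lambda_{j+1}(w_i)\le\alpha_j\beta_j\Big(\langle\omega_j(w_i),u^t-x^\circ\rangle+\frac1m\Big)\le\alpha_j\beta_j\Big(-\frac6m+\frac4m+\frac1m\Big).$$

Eq. (11) gives $|\Lambda_\infty(w_i)-\Lambda_{j+1}(w_i)|\le8m^{-4}\alpha_j\beta_j$. Therefore $A(w_i)\le\Lambda_\infty(w_i)$.

If $A$ is recorded after phase $\ell$, we apply (11) to both $A$ and $\Lambda_\infty$. This gives $A(w_i)\le\Lambda_\infty(w_i)+16m^{-4}\alpha_\ell\beta_\ell$ and proves (12).

Each $\Lambda_{\infty,i}$ has gradient $x_\infty$ and lies below $h_i$. Thus (8) implies $F^*\le F(x_\infty)\le-\sum_{i\le K}\Lambda_{\infty,i}(0)$. Using (8), (12) and $\sum_iv_{\ell+1,i}=0$, we obtain

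$$\begin{aligned}F(\hat x^N)-F^*&\ge\sum_{i\le K}\langle w_i,\hat x^N-x_\infty\rangle-16Km^{-4}\alpha_\ell\beta_\ell\\&\ge K\alpha_\ell\beta_\ell\Big(\frac1{4m^2}-\frac{16}{m^4}\Big)\ge m^{-3}\alpha_\ell\beta_\ell=\min\{1,c\}\,m^{-12(\ell+1)} .\end{aligned}$$

■

Finally, we compare the two bounds. Recall that $R(\varepsilon)$ and $Q(\varepsilon)$ are the least numbers of rounds and of total calls with which a method using (2) reaches accuracy $\varepsilon$ on every instance satisfying Assumption 1.

*Corollary 3.8:* Let $c>0$, $2\le n\le\sqrt m/(60\ln m)$ and $0<\varepsilon\le\min\{c,1/c\}^2m^{-24}$. Then

$$\frac{(n-1)\lfloor m/10\rfloor}{24\ln m}\,\ln\frac1\varepsilon\ \le\ R(\varepsilon)\ \le\ Q(\varepsilon)\ \le\ 6n(m+1)\ln\frac1\varepsilon .$$

For larger $n$, the first inequality holds with $K$ in place of $n$.

*Proof:* If $N$ rounds suffice, Theorem 3.7 gives

$$\varepsilon\ge\min\{1,c\}\,m^{-12}m^{-12N/M}\ge\sqrt\varepsilon\,m^{-12N/M}.$$

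This proves the first inequality for every $n$. The second holds because each call can be given its own round. The third follows from Theorem 3.1, since $4n(4+9c)\le1/\varepsilon$. ■

## IV. Conclusions

We have determined, up to a factor $O(\log m)$, the best linear rate of deterministic multi-splitting with a constant stepsize on nonsmooth problems with $2\le n\le\sqrt m/(60\ln m)$. Within that factor, the rate is attained by calling one worker at a time. A larger worst-case parallel speedup requires stepsizes that tend to zero as the accuracy increases.

Two questions remain open. For larger $n$, our bounds leave a gap between $m^{3/2}$ and $m^2$ rounds, up to logarithmic factors. Our hard instance also depends on the calls that the method makes, so the proof does not cover randomized methods.
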